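# How many neurons are enough? A sharp threshold for segmenting fixed points of merge SOM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed point theorem of Strickert and Hammer for the merge self-organizing map (MSOM) spends one neuron on each of the $T$ entries of a sequence. We determine how far this number can be reduced for samples of a smooth signal with nonzero velocity. We treat context weights $0<\alpha<1/2$, vanishing neighborhood cooperation, and *segmenting* fixed points, in which every active neuron wins one interval of time. Let $K=\lfloor 1+1/\alpha\rfloor$. With at most $\mu T$ neurons, $\mu<1/K$, the quantization error stays bounded away from zero as $T\to\infty$. If the signal is injective and $1/\alpha$ is not an integer, $T/K$ neurons give error $O(T^{-2})$ for a suitable initial context. For a linear ramp and $o(T)$ neurons we find the exact error floor. For a finely sampled circle, no segmenting fixed point has more than one and fewer than $T/K$ active neurons. On increasing scalar inputs, annealed batch training of an ordered chain from zero contexts can converge only to segmenting fixed points.

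*Key words:* Merge SOM, Hebbian learning, fixed points, vector quantization, lower bounds, hysteresis.

## 1 Introduction

MSOM extends vector quantization to sequences. Each neuron stores a weight and a context, and the context is compared with a mixture of the weight and context of the previous winner. Strickert and Hammer [9, Theorem 1] show that Hebbian learning has a stable fixed point which encodes a sequence exactly, provided that the codes are distinct, neighborhood cooperation is neglected, and there are enough neurons. Their solution uses one neuron per time step.

In applications there are far fewer neurons than time steps, and one would like the theorem to degrade gracefully. For a plain quantizer it does. With $m$ prototypes, a finely sampled ramp is cut into $m$ equal pieces, and the error is of order $m^{-2}$. An MSOM can represent the same solution by making all contexts equal.

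We show that the learning rule does not keep such solutions. A neuron which has won for a while supplies a context that resembles its own, so it holds on to the input too long. At a fixed point, each long piece of the signal must then be followed by a shorter one, in the ratio $1-2\alpha$, where $\alpha$ is the context weight. Additional neurons only subdivide the last few samples.

Our lower bounds on the number of neurons concern $\alpha<1/2$, the range recommended in [9], and fixed points which cut the sequence into consecutive pieces, one per active neuron. We call these fixed points segmenting. As in [9], neighborhood cooperation vanishes at the fixed point. The results are as follows.

- On a smooth signal with nonzero velocity, vanishing error requires at least $(1-o(1))T/\lfloor1+1/\alpha\rfloor$ neurons. For injective signals and non-integer $1/\alpha$ this is sharp, whatever the dimension and the merging parameter (Theorem 1).
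- On increasing scalar inputs, every limit of annealed batch training of an ordered chain from zero contexts is segmenting (Theorem 2).
- On a ramp, $o(T)$ neurons leave at least a fraction $4\alpha^2/(3-6\alpha+4\alpha^2)-o(1)$ of the variance unexplained. The constant is optimal (Theorem 3).
- On a finely sampled circle, there is no nontrivial segmenting fixed point below the threshold. For this input we also bound the shortest mean winning time at *every* nontrivial fixed point, for all $0<\alpha<1$ (Theorem 4).

## 2 Related Work

### *2.1 Quantizers without feedback*

Fixed points of winner-only learning are described by Lloyd's nearest neighbor and centroid conditions [8]. A minimizer of the quantization error satisfies both, so the best codebook of any size is a fixed point. Batch neural gas also descends a cost function [3]. For the one-dimensional SOM, ordering and convergence are surveyed in [2], and Cheng [1] treats the batch version.

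### *2.2 Quantizers with feedback*

**MSOM.** The closest results are the fixed point theorem of [9] and its earlier form in [6]. Hebbian learning of recursive maps is only an approximate gradient descent [5], so the minimization argument above is not available. We know of no earlier lower bound on the size or error of MSOM fixed points.

**RecSOM.** Tiňo, Farkaš and van Mourik [10] give conditions under which the fixed-input maps of a recursive SOM are contractions, and relate them to Markovian receptive fields. Their conditions concern the dynamics of a given map, while ours concern which maps are equilibria of learning.

**Predictive quantizers.** Lloyd iterations in a feedback loop are known to be prone to instability, because the training data change with the codebook [7]. The effect studied here has the same origin.

## 3 Fixed Points of the Merge Context

### *3.1 Definitions*

Fix $0<\alpha<1$ and $0\le\beta<1$, and put
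$$\kappa=\frac{\alpha}{1-\alpha},\qquad \tau=\frac{\beta}{1-\beta}.$$
Neuron $i$ has a weight $w_i\in\mathbb R^d$, a context $c_i\in\mathbb R^d$, and a merged vector $q_i=(1-\beta)w_i+\beta c_i$. Given inputs $x_1,\dots,x_T$ and an initial context descriptor $y_1$, the winner $I_t$ minimizes
$$d_i(t)=|x_t-w_i|^2+\kappa|y_t-c_i|^2,$$
and $y_{t+1}=q_{I_t}$. This is the Euclidean MSOM distance divided by $1-\alpha$. Ties may be broken arbitrarily. For periodic input, time runs over $\mathbb Z/T\mathbb Z$ and there is no initial descriptor.

**Definition 1** *A map together with a winner sequence is a* fixed point *if, for every neuron $i$,*
$$\sum_{t:\,I_t=i}(x_t-w_i)=0,\qquad \sum_{t:\,I_t=i}(y_t-c_i)=0 .$$
*It is* strict *if every winner is unique.*

Thus the winner-only Hebbian increments of one sweep cancel. Strict fixed points are stable under batch learning, which replaces each active neuron by the mean of its data. Indeed, nearby maps have the same winner sequence, so one step restores the weights, and each further step contracts the context errors by the factor $\beta$.

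We write $m$ for the number of active neurons, $H$ for the entropy of their activation frequencies, and
$$D=\frac1T\sum_t|x_t-w_{I_t}|^2$$
for the quantization error.

**Definition 2** *A* run *is a maximal interval of time with a constant winner. A fixed point is* segmenting *if every active neuron has exactly one run.*

The solution of [9] with one neuron per entry is segmenting, and all its runs have length one.

### *3.2 The threshold*

The mechanism is easy to see on a ramp of unit speed. A neuron with a long run has $c_i\approx q_i\approx w_i$. It loses to its successor only when $(1-\alpha)x_t+\alpha w_i$ passes the midpoint of the two weights. If the runs have lengths $\ell$ and $L$, this says $(1-\alpha)\ell/2\approx(\ell+L)/4$, or $L\approx(1-2\alpha)\ell$. The decay stops only when the runs are so short that a single time step outweighs the hysteresis. The following theorem identifies that length.

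**Theorem 1** *Let $0<\alpha<1/2$ and $K=\lfloor1+1/\alpha\rfloor$. Let $f:[0,1]\to\mathbb R^d$ be continuously differentiable with $f'$ nowhere zero, and let $x_t=f(t/T)$.*

*(a) For every $\mu<1/K$ and $A\ge0$ there is $\varepsilon>0$ such that the following holds for all large $T$. If $|y_1-f(0)|\le A/T$, every segmenting fixed point with $m\le\mu T$ has a run of length at least $\varepsilon T$, and $D\ge\varepsilon$.*

*(b) Let $f$ be injective and let $k<1+1/\alpha$ be a positive integer. For every large multiple $T$ of $k$ there are $y_1=f(0)+O(1/T)$ and a strict segmenting fixed point whose runs all have length $k$. It has $m=T/k$ and $D=O(T^{-2})$.*

The proof is given in Appendix A. Unless $1/\alpha$ is an integer, part (b) applies with $k=K$. The least error then drops from a constant to $O(T^{-2})$ at $m/T=1/K$. Values of $\alpha$ between $0.18$ and $0.43$, as in most experiments of [9], give $3\le K\le6$.

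### *3.3 Fixed points reached by training*

For strictly increasing scalar inputs, the segmenting property is a mild requirement. Suppose that a strict fixed point passes from neuron $i$ to neuron $j$ after a run of length at least two. The descriptor is $q_i$ both before and after the change, so the increase of the input must cause it, and $w_j>w_i$. Hence every strict fixed point without runs of length one is segmenting.

Training can also enforce the property. Consider a chain of $N$ neurons with neighborhood function $h_\sigma(j)=\exp(-j^2/2\sigma^2)$. Sweep $n$ computes the winners with context weight $\alpha_n\in[0,1)$, breaking ties towards the smaller index, and then sets
$$(w_i,c_i)\leftarrow\frac{\sum_t h_{\sigma_n}(i-I_t)\,(x_t,y_t)}{\sum_t h_{\sigma_n}(i-I_t)} .$$
The schedule $\alpha_n$ is arbitrary, so entropy control as in [9] is allowed.

**Theorem 2** *Let $0\le x_1\le\dots\le x_T$ and $y_1=0$. Start from weights $0\le w_1\le\dots\le w_N$ and zero contexts. Then $I_1\le\dots\le I_T$ in every sweep. If $\sigma_n\to0$, $\alpha_n\to\alpha\in(0,1)$, and the map converges, then its limit is a segmenting fixed point for a suitable resolution of ties.*

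The proof is given in Appendix B. Suppose that $f$ is scalar, $f(0)=0$, $f'>0$, $\alpha<1/2$, and $N\le\mu T$ with $\mu<1/K$. For large $T$, such training either fails to converge or ends with the constant error of Theorem 1.

## 4 Examples

### *4.1 Linear ramp*

For the ramp, the whole activation profile can be computed. Let $h_2$ be the binary entropy function.

**Theorem 3** *Let $0<\alpha<1/2$, $r=1-2\alpha$, $x_t=t/T$ and $y_1=0$. The activation frequencies $p_1,\dots,p_m$ of any segmenting fixed point, listed in temporal order, satisfy*
$$\sum_{i=1}^m\Big|p_i-\frac{(1-r)r^{i-1}}{1-r^m}\Big|=O(m/T).$$
*Consequently*
$$D\ge\frac1{12}\cdot\frac{4\alpha^2}{3-6\alpha+4\alpha^2}-O\Big(\frac mT\Big),\qquad H\le\frac{h_2(2\alpha)}{2\alpha}+O\Big(\frac{m\log T}{T}\Big).$$
*The implied constants depend only on $\alpha$ and $\beta$. For every $m$, strict segmenting fixed points with $m$ active neurons exist for arbitrarily large $T$. The leading constants in both bounds are therefore optimal.*

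The proof is given in Appendix C. Take $\alpha=0.34$, the final value in the first experiment of [9], and any $m=o(T/\log T)$. Asymptotically, the first neuron wins at least 68% of the time, more than 32% of the variance $1/12$ remains unexplained, and the entropy is at most about 1.33 bits.

The entropy limit decreases with $\alpha$. The control rule of [9] answers falling entropy by raising $\alpha$, so on this input it lowers the entropy that these fixed points can attain.

### *4.2 Pure tone*

A closed curve has no end at which the short runs could collect. We identify $\mathbb R^2$ with $\mathbb C$. The *mean run length* of an active neuron is its number of wins divided by its number of runs.

**Theorem 4** *Let $x_t=e^{\mathrm i\omega t}$ be periodic input, with $\omega T\in2\pi\mathbb Z$ and $\chi=|1-e^{\mathrm i\omega}|>0$.*

*(a) Let $0<\alpha<1$. Every fixed point with $m\ge2$ and $D<1$, segmenting or not, has a neuron of mean run length at most*
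$$2+\frac{(1+\tau\chi)^2}{\kappa(1-D)} .$$

*(b) Let $0<\alpha<1/2$, $K=\lfloor1+1/\alpha\rfloor$ and $\omega=2\pi/T$. For all large $T$, every segmenting fixed point has $m=1$ or $m\ge T/K$. The value $T/K$ is attained if $K$ divides $T$ and $1/\alpha$ is not an integer.*

The proof is given in Appendix D. As $\chi$ and $D$ tend to zero, the bound in (a) tends to $2+1/\kappa=1+1/\alpha$, the constant of Theorem 1. In contrast to (b), a plain quantizer has a fixed point with $m$ equal arcs for every divisor $m$ of $T$.

## 5 Conclusions

For smooth signals with nonzero velocity and $\alpha<1/2$, segmenting fixed points of vanishing error can save at most a factor $\lfloor1+1/\alpha\rfloor$ over one neuron per time step. The required size is set by the sampling rate. Keeping $m$ fixed while sampling faster therefore calls for subsampling, or for a context weight that tends to zero.

Three questions remain open. We have not bounded the number of neurons at fixed points which return to earlier winners; Theorem 4(a) is our only result that covers all of them. We have not treated fixed points with a neighborhood range that stays positive. Finally, Theorem 2 does not assert that training converges, and it does not cover online learning or neural gas.

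## A Proof of Theorem 1

### *A.1 Consecutive runs*

Let $\alpha<1/2$. Then $\kappa<1$, and we put
$$r=1-2\alpha=\frac{1-\kappa}{1+\kappa}.$$
The lemmas apply to the input of Theorem 1. They also apply to the periodic input $f(s)=e^{2\pi\mathrm is}$ with $m\ge2$, where runs are indexed cyclically. Constants may depend on $\alpha,\beta,f,A$.

Multiply all inputs, descriptors, weights and contexts by $T$. This changes neither the winners nor the fixed point conditions. Write $X_t=Tf(t/T)$, and let $0<s_0\le|f'|\le s_1$.

Number the active neurons of a segmenting fixed point in temporal order. Let run $i$ have length $\ell_i$, and put $u_i=q_i-c_i$. Then $w_i-q_i=\tau u_i$. The descriptor is $q_{i-1}$ at the first step of run $i$ and $q_i$ at all its other steps. The fixed point condition for $c_i$ is therefore $\ell_iu_i=q_i-q_{i-1}$, which gives
$$(\ell_i+\tau)u_i=w_i-w_{i-1}+\tau u_{i-1},\qquad c_i-q_{i-1}=(\ell_i-1)u_i.\tag{1}$$
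For a finite sequence, we take $w_0=q_0$ to be the initial descriptor and $u_0=0$.

For two consecutive runs, write $(\ell,w,u)$ for the data of the first and $(L,w',v)$ for those of the second. Let $b$ be the last time of the first run. The second neuron wins at time $b+1$, so
$$|X_{b+1}-w'|^2+\kappa(L-1)^2|v|^2\le|X_{b+1}-w|^2+\kappa|u|^2.\tag{2}$$
If $\ell\ge2$, the first neuron wins at time $b$ with the same descriptor, so
$$|X_b-w|^2+\kappa|u|^2\le|X_b-w'|^2+\kappa(L-1)^2|v|^2.\tag{3}$$

**Lemma 1** *Uniformly over all runs, $u_i=O(1)$ and $(L-1)v=w'-w+O(1)$.*

*Proof.* Suppose $|v|\ge|u|$. Put $a=|X_b-w|$ and $a'=|X_b-w'|$, and note that $a'\le s_1L$. By (1),
$$L|v|\le|w'-w|\le a+a'.$$
If $\ell=1$, then $a=0$. Otherwise (3) gives $a^2-a'^2\le\kappa(a+a')^2$, hence $a\le a'/r$. In both cases $|v|\le s_1(1+1/r)$.

For a finite sequence, $|u_1|\le s_1+A$, and induction bounds all $u_i$. In the periodic case, apply the estimate where $|u_i|$ is largest. Finally, (1) gives $(L-1)v=w'-w+\tau u-(1+\tau)v$. ∎

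**Lemma 2** *There are $\varepsilon_0>0$, $\rho\in(0,1)$ and $C$ such that $L\le\rho\ell+C$ whenever $\ell,L\le\varepsilon_0T$. If $f(s)=s$, then $L=r\ell+O(1)$ with no restriction on the lengths.*

*Proof.* Choose $0<\eta\le1/2$ with $\rho=r+2\eta/(1-\eta)<1$. Choose $\varepsilon_0$ so that $f'$ varies by at most $\eta s_0$ on intervals of length $2\varepsilon_0$. Put $g=f'(b/T)$. For $t\ge t'$ in the two runs, $X_t-X_{t'}$ differs from $(t-t')g$ by at most $\eta(t-t')|g|$. Averaging gives
$$|X_{b+1}-w|\le(1+\eta)|g|\tfrac{\ell+1}2,\qquad |X_{b+1}-w'|\ge(1-\eta)|g|\tfrac{L-1}2,\qquad |w'-w|\ge(1-\eta)|g|\tfrac{\ell+L}2 .$$
Take square roots in (2) and use Lemma 1. With $F(z)=\sqrt{z^2+\kappa(1+z)^2}$, we obtain
$$\ell\,F(L/\ell)\le\frac{1+\eta}{1-\eta}\,\ell+O(1).$$
The function $F$ is convex, and $\kappa(1+r)=1-r$ gives $F(r)=F'(r)=1$. Thus $F(z)\ge1+z-r$, and $L\le\rho\ell+O(1)$.

For $f(s)=s$ we may take $\eta=0$ on all of $[0,1]$, so $L\le r\ell+O(1)$. If $\ell\ge2$, the same calculation applied to (3) gives $\ell\le\ell F(L/\ell)+O(1)$. Since $F'\ge\sqrt\kappa$ on $[0,\infty)$, this implies $L\ge r\ell-O(1)$. For $\ell=1$ that bound is trivial. ∎

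### *A.2 Short runs*

On a ramp of unit speed, with $\Delta=(\ell+L)/2$, relations (1)–(3) become
$$(L+\tau)v=\Delta+\tau u,\tag{4}$$
$$\kappa\big((L-1)^2v^2-u^2\big)\le(\ell-L+2)\Delta/2,\tag{5}$$
$$\kappa\big((L-1)^2v^2-u^2\big)\ge(\ell-L-2)\Delta/2\qquad\text{if }\ell\ge2.\tag{6}$$

**Lemma 3** *Let $(\ell_i,u_i)_{i\le0}$ be a bounded sequence, with positive integers $\ell_i$ and real $u_i$, whose consecutive terms satisfy (4)–(6). Then $\ell_i\le K$ for all $i$.*

*Proof.* Suppose that $M=\max\ell_i>K$. Then $M\ge4$, and $M>1+1/\alpha$ means $\kappa(M-2)>1$.

Put $z_i=(\ell_i+\tau)(u_i-1)+\ell_i/2$ and $\theta_i=\tau/(\ell_i+\tau)\le\beta$. Equation (4) says
$$z_{i+1}=(1-\theta_i)\,\ell_i/2+\theta_iz_i.$$
By boundedness, $z_i$ is a convex combination of the numbers $\ell_j/2$ with $j<i$. Hence
$$\frac{1-\ell_i}2\le(\ell_i+\tau)(u_i-1)\le\frac{M-\ell_i}2,\qquad\text{so}\qquad 0<u_i\le\frac{M+\ell_i}{2\ell_i}.\tag{7}$$

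If all sufficiently early lengths equal $M$, then $u_i=1$ there, and (5) gives $\kappa(M-2)\le1$, a contradiction. So there is a step with $\ell<L=M$. We distinguish two cases.

*Case 1: $\ell=M-1$.* By (7), $u\le7/6$. By (4), (7) and $(M-1+\tau)^2\ge4\tau(M-1)$,
$$1-v=\frac{1/2+\tau(1-u)}{M+\tau}\le\frac1{2M}+\frac{\tau(M-2)}{2(M-1+\tau)^2}\le\frac14 .$$
Therefore
$$(M-1)^2v^2-u^2\ge\frac{9(M-1)^2}{16}-\frac{49}{36}=\frac{(M-2)(2M-1)}4+\frac{(M+1)^2}{16}-\frac{49}{36}>\frac{(M-2)(2M-1)}4 .$$
Since $\kappa(M-2)>1$, the left side of (5) exceeds $(2M-1)/4$, which is its right side. This is a contradiction.

*Case 2: $\ell\le M-2$.* Now (5) gives $(M-1)v\le u$, so $v<u$. By (4), $v$ is a convex combination of $\Delta/M$ and $u$, so $v\ge\Delta/M$. It follows that $u\ge3\Delta/4$. For $\ell\ge2$ this contradicts (7), which gives $u\le\Delta/2$.

It remains to consider $\ell=1$, where $u\ge3(M+1)/8$. By (6), a run of length one can follow only a run of length one or two. By (4), its value of $u$ is a convex combination of the preceding value and either $1$ or $3/2$. At a run of length two, (7) bounds the value by $(M+2)/4$, which is at least $3/2$. Going back to the last run of length two, we obtain
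$$u\le(M+2)/4<3(M+1)/8,$$
a contradiction. If there is no such run, all earlier runs have length one and $u=1$, again a contradiction. ∎

**Lemma 4** *For every $C'$ there are $J$ and $T_0$ with the following property. If $T\ge T_0$ and $J$ consecutive runs have length at most $C'$, then the last of them has length at most $K$.*

*Proof.* Otherwise take counterexamples with $J,T\to\infty$, and give the last run the index $0$. By Lemma 1, we can pass to a subsequence along which every $\ell_i$ and $u_i$, $i\le0$, converges. We may also assume that the end time of run $0$, divided by $T$, tends to some $s$. Put $g=f'(s)\ne0$.

On every bounded window of time around run $0$, $X_t-X_{t'}$ tends to $(t-t')g$. The limits thus satisfy $(L+\tau)v=\Delta g+\tau u$. Since $\tau/(L+\tau)\le\beta<1$, this recursion has a unique bounded solution on $i\le0$. That solution is $g$ times the bounded scalar solution of (4). Dividing the limits of (2) and (3) by $|g|^2$ gives (5) and (6). But $\ell_0>K$, contrary to Lemma 3. ∎

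### *A.3 The lower bound*

Assume first that all runs have length at most $\varepsilon_0T$. Lemma 2 gives
$$\ell_i\le\rho^{i-1}\ell_1+\frac{C}{1-\rho}.$$
After $O(\log T)$ runs, all lengths are bounded by a constant. After $J$ further runs, they are at most $K$ by Lemma 4. Summing the lengths yields
$$T\le\frac{\ell_1}{1-\rho}+O(\log T)+Km .$$
For $m\le\mu T$ we obtain $\ell_1\ge(1-\rho)(1-K\mu)T-O(\log T)$.

So, with or without the assumption, some run contains $n=\lfloor\varepsilon_1T\rfloor$ consecutive times, where $\varepsilon_1\in(0,\varepsilon_0]$ is a constant. For these times, in the original scale, $|x_t-x_{t'}|\ge s_0|t-t'|/(2T)$. For any vector $w$, summing over them gives
$$\sum_t|x_t-w|^2\ge\frac1{2n}\sum_{t,t'}|x_t-x_{t'}|^2\ge\frac{s_0^2\,n(n^2-1)}{48\,T^2}.$$
Hence $D\ge s_0^2\varepsilon_1^3/48-o(1)$. This proves (a).

### *A.4 The construction*

Cut time into runs of length $k$, and let $w_i$ be the mean of $X_t$ over run $i$. For this construction, set
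$$w_0=X_0-\tfrac{k-1}{2}f'(0),\qquad u_0=f'(0).$$
Define $u_i$ by the first equation in (1), and put $q_i=w_i-\tau u_i$ and $c_i=q_i-u_i$. Use $q_0$ as the initial descriptor. Then $q_i=(1-\beta)w_i+\beta c_i$, and both equations of Definition 1 hold for the intended winners. It remains to show that these neurons do win.

Let $g_i=f'(ik/T)$. Uniformly in $i$, we have $w_i-w_{i-1}=kg_i+o(1)$ and $g_i-g_{i-1}=o(1)$. The recursion is a contraction, so $u_i=g_i+o(1)$. At a time $t$ in run $i$,
$$X_t-w_i=e\,g_i+o(1),\qquad y_t-c_i=\varphi\,g_i+o(1).$$
At the first step of the run, $e=-(k-1)/2$ and $\varphi=-(k-1)$. At the other steps, $|e|\le(k-1)/2$ and $\varphi=1$.

In particular, $d_i(t)=O(1)$. An injective $C^1$ curve with nonzero derivative on $[0,1]$ is bi-Lipschitz, so only neurons $i+n$ with $n=O(1)$ can compete. For these,
$$(1-\alpha)\big(d_{i+n}(t)-d_i(t)\big)=|g_i|^2\Big(n^2k^2-2nk\big((1-\alpha)e+\alpha\varphi\big)\Big)+o(1).$$
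For large $T$ this is positive for all such $n\ne0$, provided that $|(1-\alpha)e+\alpha\varphi|<k/2$. At the first step, the condition is $(1+\alpha)(k-1)<k$, which is $k<1+1/\alpha$. At the other steps, it follows from $(k-1)/2+\alpha<k/2$.

The fixed point is therefore strict. In the original scale each input is within $s_1k/T$ of its weight, so $D=O(T^{-2})$. This proves (b). ∎

## B Proof of Theorem 2

The argument combines a standard monotonicity property of minimizers [11] with the preservation of order by batch updates, as in [1]. We show that weights and contexts stay nonnegative and nondecreasing along the chain. This holds initially. Assume that it holds before a sweep.

For $j>i$, the difference $d_j-d_i$ is a nonincreasing function of both the input and the descriptor. The smallest minimizing index is thus nondecreasing in both. The $q_i$ are nonnegative and nondecreasing in $i$. Hence $y_1\le y_2$, and
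$$y_t\le y_{t+1}\ \Longrightarrow\ I_t\le I_{t+1}\ \Longrightarrow\ y_{t+1}\le y_{t+2}.$$
So $x_t$, $y_t$ and $I_t$ are all nondecreasing in $t$.

The ratio
$$\frac{h_\sigma(i+1-I_t)}{h_\sigma(i-I_t)}=\exp\frac{2I_t-2i-1}{2\sigma^2}$$
is nondecreasing in $t$ as well. By Chebyshev's sum inequality, reweighting by this ratio cannot decrease the mean of a nondecreasing sequence. Thus the new $w_{i+1}$ and $c_{i+1}$ are at least the new $w_i$ and $c_i$. They are also nonnegative, which completes the induction.

Now suppose that the map converges. Some winner sequence occurs in infinitely many sweeps. By continuity, it is a winner sequence of the limit map. Since $\sigma_n\to0$, the update of each neuron that occurs in it tends, along these sweeps, to the mean of that neuron's data. The limit therefore satisfies Definition 1. Its winner sequence is nondecreasing, so it is segmenting. ∎

## C Proof of Theorem 3

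By Lemma 2, $\ell_i=r^{i-1}\ell_1+O(1)$. Summing gives $\ell_1=T(1-r)/(1-r^m)+O(m)$. This proves the estimate for $p_i=\ell_i/T$. Write $p_i^*=(1-r)r^{i-1}/(1-r^m)$.

For the error, we have $12D=\sum_ip_i^3-T^{-2}$ and
$$\sum_i(p_i^*)^3=\frac{(1-r)^3}{1-r^3}\cdot\frac{1-r^{3m}}{(1-r^m)^3}\ge\frac{(1-r)^3}{1-r^3}=\frac{4\alpha^2}{3-6\alpha+4\alpha^2}.$$

For the entropy, note that $p^*$ has mean at most $1/(2\alpha)$. Among distributions on the positive integers with this property, the geometric distribution with parameter $2\alpha$ has the largest entropy, namely $h_2(2\alpha)/(2\alpha)$. Two distributions on $m$ points at $\ell^1$-distance $\theta\le1/2$ have entropies within $\theta\log(m/\theta)$ of each other [4, Theorem 17.3.3]. This gives the bound on $H$ when $m/T$ is below a small constant. Otherwise it follows from $H\le\log T$.

It remains to construct fixed points. Fix $m$, work with $X_t=t$, and let $\ell_1$ be large. Then $u_1=(\ell_1+1)/(2(\ell_1+\tau))$ is bounded. Given a run with large $\ell$ and bounded $u$, define $v$ as a function of $L$ by (4), and put
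$$G(L)=\frac{(L-1)^2-(\ell+1)^2}4+\kappa\big((L-1)^2v^2-u^2\big).$$
Inequalities (2) and (3) hold strictly if and only if $-(\ell+L)<G(L)<0$.

For real $L=r\ell+O(1)$, the value $v$ is bounded, $(L-1)v=\Delta+O(1)$, and the derivative of $(L-1)v$ is $1/2+O(1/\ell)$. It follows that
$$G(r\ell)=O(\ell),\qquad G'(L)=L/2+\kappa\Delta+O(1)=\ell/2+O(1).$$
So there is an integer $L=r\ell+O(1)$ with $G(L)<0\le G(L+1)$, and it satisfies $G(L)\ge-\ell/2-O(1)>-(\ell+L)$. Choose $m$ runs successively in this way and let $T$ be their total length. Take the run means as weights and set $c_i=w_i-(1+\tau)u_i$.

To check the other competitors, divide by $T$ and let $\ell_1\to\infty$. Neuron $i$ tends to $(\bar w_i,\bar w_i)$, where the $\bar w_i$ are the midpoints of consecutive intervals of lengths $p_i^*$. For such neurons, the winner is the one whose $\bar w_i$ is nearest to $\xi=(1-\alpha)x+\alpha y$.

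At the first step of run $i>1$, the limit of $\xi$ is the midpoint of $\bar w_{i-1}$ and $\bar w_i$. At the first step of run $1$, it is $0$. At the other steps of run $i$, it lies within $(1-\alpha)p_i^*/2$ of $\bar w_i$. This interval lies strictly to the right of the left bisector, and it ends on the right bisector.

Hence only two comparisons can fail to be strict in the limit. One is with neuron $i-1$ at the first step of run $i$, and the strict form of (2) settles it. The other is with neuron $i+1$ at the later steps. There $d_{i+1}(t)-d_i(t)$ decreases with $t$, so the strict form of (3) settles it. We obtain a strict fixed point for all large $\ell_1$. Letting first $\ell_1$ and then $m$ tend to infinity shows that both constants are optimal. ∎

## D Proof of Theorem 4

**Part (a).** All sums run over one period. Let $W_t$, $C_t$, $Q_t$ be the weight, context and merged vector of $I_t$. Put
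$$U_t=Q_t-C_t,\qquad Z_t=Q_t-Q_{t-1},\qquad S=\sum|Z_t|^2,\qquad B=\sum|W_t|^2.$$
The fixed point conditions say that $x_t-W_t$ and $Z_t-U_t$ sum to zero over the wins of each neuron. They are therefore orthogonal to every function of $I_t$. In particular,
$$B=\sum x_t\overline{W_t}=T(1-D),\qquad \sum|Z_t-U_t|^2=S-\sum|U_t|^2.$$

Let $\lambda$ be the smallest mean run length. We may assume $\lambda>2$. The vector $Z_t$ vanishes except at the first step of a run. If neuron $i$ has $N_i$ wins in $n_i$ runs, Cauchy–Schwarz gives
$$N_i^2|q_i-c_i|^2=\Big|\sum_{I_t=i}Z_t\Big|^2\le n_i\sum_{I_t=i}|Z_t|^2.$$
Thus $\sum|U_t|^2\le S/\lambda$. Comparing each winner with the previous one gives
$$|x_t-W_t|^2+\kappa|Z_t-U_t|^2\le|x_t-W_{t-1}|^2+\kappa|U_{t-1}|^2.$$
Summing over $t$, we obtain
$$\kappa(1-2/\lambda)S\le2\operatorname{Re}\sum(x_t-x_{t+1})\overline{W_t}=\chi^2B.\tag{8}$$

Next we bound $S$ from below. Since $Q_t=W_t-\tau U_t$, orthogonality gives
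$$\sum Z_t\overline{x_t}=(1-e^{-\mathrm i\omega})\sum Q_t\overline{x_t}=(1-e^{-\mathrm i\omega})\Big(B-\tau\sum Z_t\overline{W_t}\Big).$$
We have $|W_t|\le1$, and there are at most $T/\lambda$ runs. Hence
$$\chi B\le(1+\tau\chi)\sum|Z_t|\le(1+\tau\chi)\sqrt{ST/\lambda}.$$
Inserting this into (8) yields $\kappa(\lambda-2)B/T\le(1+\tau\chi)^2$, which is the claim.

**Part (b).** Let $m\ge2$, and use the scale and notation of Appendix A. By reflection symmetry, the first and last points of run $i$ have the same distance $a_i\le2\pi\ell_i$ from $w_i$. Inequality (2) and Lemma 1 give
$$a_{i+1}^2+\kappa(\ell_{i+1}-1)^2|u_{i+1}|^2\le(a_i+2\pi)^2+O(1).$$
Summing around the circle cancels the terms $a_i^2$ and leaves $\sum_i(\ell_i-1)^2|u_i|^2=O(T)$. By Lemma 1, $|w_{i+1}-w_i|=O(\sqrt T)$ for every $i$.

The weights of two consecutive runs enclose the angle $\phi=\pi(\ell+L)/T\le\pi$. The shorter run has some length $n\le T/2$, so its weight has modulus
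$$\frac{T\sin(\pi n/T)}{n\sin(\pi/T)}\ge\frac{2T}{\pi}.$$
Consequently
$$|w'-w|\ge\frac{2T}\pi\sin\min(\phi,\pi/2)\ge\frac2\pi(\ell+L).$$
All runs thus have length $O(\sqrt T)$, and Lemma 2 applies to every consecutive pair. At a longest run it gives $\max\ell_i\le C/(1-\rho)$. Lemma 4 then gives $\max\ell_i\le K$ for large $T$, so $m\ge T/K$.

For attainment, use the construction of Section A.4 with $k=K$, taking the unique periodic solution of the recursion (1). All estimates there remain valid when distances between times are measured cyclically. ∎
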